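# Convergence Rates for Gradient Descent Trained Neural Solvers of Fully Nonlinear PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that gradient descent on the standard physics informed loss solves nonlinear elliptic equations at a polynomial rate, with error measured in $H^2$. The equations may be fully nonlinear. They include Hamilton–Jacobi–Bellman and Isaacs equations under the Cordes condition, which in two dimensions follows from uniform ellipticity. The networks have one hidden layer of finite width and start from the zero function. Width, number of collocation points and number of steps are all polynomial in the inverse accuracy. The loss is non-convex even at infinite width, and we assume neither a good initial guess nor smoothness of the solution. For semilinear equations we determine the sharp exponent, which is the same as for linear ones.

## 1 Introduction

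Physics informed neural networks (PINNs) [23] and the deep Galerkin method (DGM) [25] approximate the solution $u^*$ of a boundary value problem

$$F(x,u,\nabla u,\nabla^2u)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega \tag{1}$$

by a network $u_\theta$, trained by gradient descent on the squared residual $\mathcal L(\theta)$. Error estimates for these methods usually show that $\inf_\theta\mathcal L(\theta)$ is small and that a small loss implies a small error. They leave open whether training reaches a small loss.

For linear equations the loss is a convex function of $u$, and wide networks inherit enough of this convexity to converge. For nonlinear equations it is non-convex in $u$, whatever the width. Global convergence in this case was obtained only recently by Sirignano, Spiliopoulos and Cohen [26], who study the infinite width dynamics for equations that are nonlinear in $u$ and $\nabla u$. To our knowledge, two questions have remained open. Does training converge at a polynomial rate for networks of polynomial size? Does it converge at all if the equation is nonlinear in $\nabla^2u$, as in stochastic control with controlled diffusion?

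We answer both questions positively for equations whose linearizations are uniformly invertible in $H^2$. Up to a horizon $T$, the network at training time $t$ satisfies

$$\|u_{\theta(t)}-u^*\|_{H^2(\Omega)}\lesssim(1+t)^{-\kappa},$$

with $\kappa>0$ and all resources polynomial in $T$. The network operates in the neural tangent kernel (NTK) regime [5, 14], but the usual NTK argument does not apply. The kernel has no spectral gap, and the linearized differential operator changes by order one during training. The proof has three parts.

1. The linearized operator has coefficients that we only control in $L^\infty$. A commutator argument nevertheless gives a smooth descent direction whenever the residual is controlled in $H^\alpha$ for a small $\alpha>0$.
2. Interpolation bounds this $H^\alpha$ norm in terms of the loss and the distance traveled by the weights.
3. Together, these show that at a given loss level the gradient is at least inversely proportional to the distance traveled. Since $\int^\infty d\lambda/\lambda=\infty$, the weights cannot drift away while the loss stalls.

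The general exponent $\kappa$ is small and deteriorates with the dimension. For semilinear equations we improve it to the sharp value. The proof needs a tangent kernel of Sobolev type, which powers of the ReLU provide. It does not cover analytic activations.

**Paper Organization.** Section 2 states the results, and Section 3 gives two classes of equations that satisfy the main assumption. Section 4 reduces the results to a few lemmas, which are proven in Section 5. Section 6 collects material on Sobolev spaces and linear elliptic equations.

**Literature Review.**

- *Error estimates:* Approximation, quadrature and stability bounds for PINNs are surveyed in [7]. Bellman and Isaacs equations are treated in [13, 19]. These error bounds apply once the underlying minimization problems have been solved accurately.
- *Training for linear equations:* Convergence on a fixed set of collocation points in the over-parametrized regime is shown in [8, 18]. The paper [15] proves convergence to the solution in the infinite width limit, and [20] gives non-asymptotic bounds for projected gradient descent. Second order optimizers in the wide limit are studied in [24].
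- *Training for nonlinear equations:* The paper [2] shows that the kernel governing the residual does not stay constant. The paper [29] proves convergence to critical points, and [6] treats monotone equations with an update that differs from the gradient of the residual loss. The closest result is [26], described above. We add rates, finite width and nonlinearity in the Hessian, for a specific family of activations.
- *Convergence without spectral gap:* Pairing coercivity in a weak norm with an $H^\alpha$ bound along the training trajectory, and interpolating between the two, is a technique of Gentile and Welper [9] and Welper [28] for $L^2$ regression. There the operator is a small perturbation of a fixed one and the $H^\alpha$ norm stays bounded. Here it is allowed to grow. Related arguments for Wasserstein gradient flows appear in [4]. The divergent integral in the third step is familiar from Hadamard's global inverse function theorem [22]. Nonlinear Landweber iteration is classically analyzed under a local tangential cone condition [12]. We do not assume this condition. For semilinear equations we show that training enters a region where it holds, and then use the classical argument.

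## 2 Main Result

### 2.1 Notations

- $\|\cdot\|_a$ is the norm of $H^a(\Omega)$ and $\langle\cdot,\cdot\rangle$ the $L^2(\Omega)$ scalar product. A subscript $\partial$ refers to $L^2(\partial\Omega)$.
- $|\cdot|$ is the Euclidean or Frobenius norm.
- $\mathcal Ju=(u,\nabla u,\nabla^2u)$ takes values in $Z=\mathbb R\times\mathbb R^d\times\mathbb R^{d\times d}_{\rm sym}$, whose elements we write as $z=(z_0,z_1,z_2)$.
- $F[u]=F(\cdot,\mathcal Ju)$, and $P_Av=A\cdot\mathcal Jv$ for a coefficient field $A:\Omega\to Z$.
- The constants $c,C>0$ and those in $\lesssim,\gtrsim,\sim$ depend on $\Omega$, the activation and the data in (F1), (F3) below. They are independent of $T,\mu,m,n,\gamma$ and, unless stated otherwise, of $\Lambda$.

### 2.2 Setup

**Equation.** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with smooth boundary. We make three assumptions on $F:\overline\Omega\times Z\to\mathbb R$.

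- **(F1)** $|F(x,0)|\le C$ and $|F(x,z)-F(y,z)|\le C|x-y|^{\alpha'}(1+|z|)$ for some $\alpha'>0$.
- **(F2)** $F$ is differentiable in $z$, and $\nabla_zF(x,\cdot)$ is $\Lambda$-Lipschitz for every $x$.
- **(F3)** There are a continuous $\bar A:\overline\Omega\to Z$ and a compact convex set $\mathcal A\subset Z$ with $\nabla_zF(x,z)\in\bar A(x)+\mathcal A$ for all $x,z$. Call a measurable field $A$ *admissible* if $A-\bar A$ takes values in $\mathcal A$. For every admissible $A$, the map $P_A:H^2\cap H_0^1\to L^2$ is bijective and $\|v\|_2\le C\|P_Av\|_0$.

Boundary data $u_b\in C^{2,\alpha'}(\overline\Omega)$ can be included by replacing $F(x,z)$ with $F(x,z+\mathcal Ju_b(x))$.

**Neural Networks.** For an even width $m$ and an integer $k\ge5$, let

$$u_\theta(x)=\frac1{\sqrt m}\sum_{j=1}^ma_j\,\sigma\big(w_j\cdot(x,1)\big),\qquad\sigma(t)=\max\{t,0\}^k. \tag{2}$$

All weights $\theta=(a_j,w_j)_{j\le m}$ are trained. Initially, $w_1,\dots,w_{m/2}$ are independent and uniform on the sphere $\mathbb S^d$. For $j\le m/2$ we set $w_{j+m/2}=w_j$, $a_j=1$ and $a_{j+m/2}=-1$, so that $u_{\theta_0}=0$. The smoothness of the tangent kernel is described by

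$$\beta:=k+\frac{d-1}2,\qquad s:=\beta-2.$$

**Training.** The loss with boundary weight $\mu$ is

$$\mathcal L(\theta)=\frac12\|F[u_\theta]\|_0^2+\frac\mu2\|u_\theta\|_\partial^2. \tag{3}$$

Let $\hat{\mathcal L}_i$ be its Monte Carlo estimate from $n$ independent uniform points in $\Omega$ and $n$ on $\partial\Omega$. The points are independent of $\theta_0$. They may be fixed once, as in PINNs, or redrawn in every step, as in the DGM. We run

$$\theta_{i+1}=\theta_i-\gamma\nabla\hat{\mathcal L}_i(\theta_i),\qquad0\le i<I:=\lfloor T/\gamma\rfloor, \tag{4}$$

and abbreviate $u_i=u_{\theta_i}$.

### 2.3 Result

**Theorem 2.1.** *Assume (F1)–(F3). Then (1) has a unique solution $u^*\in H^2\cap H^1_0$. There are constants $\kappa>0$ and $T_0$, independent of $\Lambda$, with the following property. If $T\ge T_0$ and*

$$\mu\ge T^5,\qquad m\ge\mu^k,\qquad\gamma\le\frac1{(\mu+\Lambda)T},\qquad n\ge\mu^4m\log\frac1\gamma, \tag{5}$$

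*then with probability at least $1-3\exp(-cm^{1/5})$,*

$$\|u_i-u^*\|_2+\mathcal L(\theta_i)^{1/2}\lesssim(1+\gamma i)^{-\kappa}\qquad\text{for all }i\le I. \tag{6}$$

We have not optimized the powers in (5). Since $\Lambda$ only affects the step size and sample size, non-differentiable equations can be handled by smoothing.

**Corollary 2.2.** *Let $\Omega$ be convex and consider the Isaacs equation*

$$F(x,z)=\min_p\max_q\,\big[A_{pq}(x)\cdot z-f_{pq}(x)\big]$$

*with finitely many controls $p,q$, Hölder continuous data, and $A_{pq}(x)$ in the Cordes set (8) below. For small $\epsilon>0$, train with $\min$ and $\max$ replaced by their log-sum-exp versions at temperature $\epsilon$. The parameters can be chosen with $m,n,I\lesssim\epsilon^{-C}$ such that, with the probability in Theorem 2.1, $\|u_I-u^*\|_2\lesssim\epsilon$. Here $u^*$ is the unique solution in $H^2\cap H_0^1$ of the unsmoothed equation.*

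For the semilinear equations of Proposition 3.1(2), the exponent is determined by the smoothness of the solution.

**Theorem 2.3.** *In the setting of Theorem 2.1, let the equation be semilinear and allow constants to depend on $\Lambda$.*

1. *If $u^*\in H^{2+\rho}$ with $0<\rho\le s$, then with the same probability,*
$$\|u_i-u^*\|_2+\mathcal L(\theta_i)^{1/2}\lesssim(1+\gamma i)^{-\rho/(2s)}\qquad\text{for all }i\le I, \tag{7}$$
*where the constant also depends on $\rho$ and $\|u^*\|_{2+\rho}$.*
2. *Conversely, let $0<\rho<s$. Suppose that for every large $T$ there are parameters (5) for which (7) holds with probability at least $1/2$, with a constant independent of $T$. Then $u^*\in H^{2+\rho'}$ for all $\rho'<\rho$.*

Thus, below $1/2$, the exponent is sharp for each individual equation and does not depend on whether the equation is linear.

## 3 Invertibility of the Linearized Equation

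Assumptions (F1) and (F2) can be read off from $F$. For (F3) we have the following criteria, proven in Section 6.3.

**Proposition 3.1.** *Let $K\ge1$. Assumption (F3) holds in each of the following cases.*

1. Fully nonlinear equations: *$\Omega$ is convex and $\nabla_zF$ takes values in the set of all $A=(A_0,A_1,A_2)$ with*
$$-K\le A_0\le0,\quad|A_1|\le K,\quad K^{-1}\mathrm{Id}\preceq A_2\preceq K\,\mathrm{Id},\quad\operatorname{tr}A_2\ge\sqrt{d-1+1/K}\,|A_2|. \tag{8}$$
2. Semilinear equations: *$F(x,z)=\bar A_2(x)\cdot z_2+f(x,z_0,z_1)$, with $\bar A_2$ continuous and positive definite on $\overline\Omega$, $-K\le\partial_{z_0}f\le0$ and $|\nabla_{z_1}f|\le K$.*

The last inequality in (8) is the Cordes condition, the standard hypothesis for $H^2$ methods for Bellman equations [27]. For $d=2$ it follows from ellipticity after enlarging $K$, because $(\operatorname{tr}A_2)^2=|A_2|^2+2\det A_2$. Neither case requires $F$ to be convex or the lower order terms to be small.

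Assumption (F3) implies stability of the nonlinear equation.

**Lemma 3.2.** *For all $u,v\in H^2(\Omega)$,*

$$\|u-v\|_2\lesssim\|F[u]-F[v]\|_0+\|u-v\|_{H^{3/2}(\partial\Omega)}. \tag{9}$$

*Proof.* We have $F[u]-F[v]=P_A(u-v)$ with $A=\int_0^1\nabla_zF(\cdot,\mathcal Jv+t\mathcal J(u-v))\,dt$. This field is admissible because $\mathcal A$ is convex. Subtract from $u-v$ the harmonic extension of its trace and apply (F3). ∎

## 4 Proof Overview

### 4.1 Preliminaries

From now on we assume (5), with $T$ larger than a sufficiently large constant. Fix $0<\alpha<\min\{\alpha',1/2\}$ and set

$$\eta:=\frac\alpha s,\qquad\varepsilon_0:=\big(\|F[0]\|_0^2+2\big)^{1/2},\qquad R:=\varepsilon_0\sqrt{2T}+1,\qquad B:=\{\theta:|\theta-\theta_0|\le R\}.$$

Let $Du_\theta$ be the derivative of $u_\theta$ with respect to $\theta$. The first lemma identifies the tangent space of the network with $H^\beta$, up to a small error.

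**Lemma 4.1.** *With probability at least $1-2\exp(-cm^{1/5})$, the following hold for all $\theta,\theta'\in B$.*

1. *As operators into $C^3(\overline\Omega)$, $\|Du_\theta\|\lesssim1$ and $\|Du_\theta-Du_{\theta'}\|\lesssim|\theta-\theta'|/(\mu R)$.*
2. *For each $v\in H^\beta$ there is $\xi$, independent of $\theta$, with $|\xi|\lesssim\|v\|_\beta$ and $\|Du_\theta\xi-v\|_3\lesssim\|v\|_\beta/\mu$.*
3. *There is $g\in H^\beta$ with $\|g\|_\beta\lesssim|\theta-\theta'|$ and $\|u_\theta-u_{\theta'}-g\|_3\lesssim|\theta-\theta'|/\mu$.*

We track the error, the smoothness and the gradient through

$$e_i^2:=2\mathcal L(\theta_i)+2(T^2-\gamma i)T^{-4},\qquad S_i:=1+\|u_i\|_{2+\alpha},\qquad\Gamma_i:=|\nabla\mathcal L(\theta_i)|. \tag{10}$$

The second term in $e_i^2$ compensates for sampling errors. It lies in $[T^{-2},2T^{-2}]$, so that $e_i\ge1/T$ and $e_0\le\varepsilon_0$.

### 4.2 Abstract Convergence Result

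The convergence argument uses only three inequalities between these quantities.

**Lemma 4.2.** *Let $0<\eta<1$ and $\varepsilon_0,C_0\ge1$. Consider vectors $\theta_i$ and numbers $e_i>0$, $S_i\ge1$, $\Gamma_i\ge0$ for $0\le i\le I\le T/\gamma$, with $e_0\le\varepsilon_0$ and $S_0=1$. Put $\ell_i=|\theta_{i+1}-\theta_i|$ and assume:*

1. *For $i<I$,*
$$e_i^2-e_{i+1}^2\ge\frac\gamma2\max\{\Gamma_i,\ell_i/\gamma\}^2. \tag{11}$$
2. *For $l\le i$,*
$$S_i\le S_l+C_0\,e_l^{1-\eta}\,(1+|\theta_i-\theta_l|)^\eta. \tag{12}$$
3. *With $N_i:=1+|\theta_i-\theta_0|+(S_i/e_i^{1-\eta})^{1/\eta}$,*
$$e_i\ge T^{-1/2}\ \text{ and }\ N_i\le T\qquad\Longrightarrow\qquad\Gamma_i\ge\frac{e_i^2}{C_0N_i}. \tag{13}$$

*Then there are $\kappa\in(0,1/2)$, $C$ and $T_0$, depending only on $\eta,\varepsilon_0,C_0$, such that $T\ge T_0$ implies $e_i\le C(1+\gamma i)^{-\kappa}$ for all $i\le I$.*

The proof is in Section 5.1. The powers $\eta$ in (12) and $1/\eta$ in (13) cancel. Hence, while $e_i$ stays at a fixed level, $N_i$ grows at most linearly in the path length $\lambda$. The error then obeys a discrete form of

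$$\frac{d(e^2)}{d\lambda}\lesssim-\frac{e^2}{N+\lambda},$$

where $N$ bounds $N_i$ at the start. It therefore halves within a path length proportional to $N$. A superlinear denominator would not force the error to halve. This is why it matters that items 2 and 3 of Lemma 4.1 hold with the same $\beta$.

By Cauchy–Schwarz, (11) for the steps $l,\dots,i-1$ implies

$$|\theta_i-\theta_l|\le\ell_l+\dots+\ell_{i-1}\le e_l\sqrt{2\gamma(i-l)}. \tag{14}$$

### 4.3 Assumption (11): Dissipation

**Lemma 4.3.** *Fix an initialization as in Lemma 4.1. With probability at least $1-e^{-m}$ over the collocation points, all iterates lie in $B$, the gradient errors satisfy $|\nabla\hat{\mathcal L}_i(\theta_i)-\nabla\mathcal L(\theta_i)|\le T^{-2}$, and (11) holds.*

We call the intersection of the events in Lemmas 4.1 and 4.3 the *good event*. The rest of the argument is deterministic.

### 4.4 Assumption (12): Smoothness of the Iterates

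The loss only penalizes the $L^2$ norm of the trace, whereas (9) requires the $H^{3/2}$ norm. The large boundary weight closes this gap.

**Lemma 4.4.** *On the good event, (12) holds with $C_0\lesssim1$, and $\|u_i\|_{H^{3/2}(\partial\Omega)}\lesssim1/T$. Moreover, there are $\zeta_i\in H^\beta$ with*

$$\|\zeta_i\|_\beta\lesssim|\theta_i-\theta_0|,\qquad\|\zeta_i\|_2\lesssim1/T,\qquad\|\zeta_i-u_i\|_\partial\lesssim R/\mu.$$

### 4.5 Assumption (13): Coercivity

For a residual $r$, the natural descent direction is the Newton direction $P_A^{-1}r$. We only control it in $H^2$, whereas Lemma 4.1 requires a bound in $H^\beta$. The next lemma provides a smooth replacement.

**Lemma 4.5.** *There is a constant $\delta_0>0$ with the following property. For every admissible $A$, every $r\in H^\alpha(\Omega)$ and $0<\delta\le\delta_0$, there is $v\in H^\beta\cap H_0^1$ with*

$$\|v\|_\beta\lesssim\delta^{-s}\|r\|_0,\qquad\langle P_Av,r\rangle\ge\tfrac34\|r\|_0^2-C\delta^\alpha\|r\|_0\|r\|_\alpha.$$

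**Lemma 4.6.** *On the good event, (13) holds with $C_0\lesssim1$.*

## 5 Proof of the Main Result

### 5.1 Proof of Lemma 4.2: Abstract Convergence

Define

$$C_1=1+(10C_0)^{1/\eta},\qquad C_2=4C_0C_1,\qquad M=\max\{\exp(2C_2),4^{1/\eta}\},\qquad\varepsilon_j=2^{-j}\varepsilon_0.$$

By (11), the sequence $e_i$ is non-increasing. Let *stage* $j$ consist of the indices $i<I$ with $\varepsilon_{j+1}<e_i\le\varepsilon_j$. Its *duration* $\tau_j$ is $\gamma$ times the number of these indices. Let $i_j$ be the first index with $e_i\le\varepsilon_j$. If there is none, stage $j$ and all later stages are empty.

We propagate the bounds

$$1+|\theta_{i_j}-\theta_0|\le M^j,\qquad S_{i_j}\le4C_0\,\varepsilon_j^{1-\eta}M^{j\eta} \tag{15}$$

from $j$ to $j+1$ as long as $(2M)^{j+1}\le\sqrt T$. They hold for $j=0$.

*Gradient bound.* Let $i$ be in stage $j$ and put $\lambda_i=\ell_{i_j}+\dots+\ell_{i-1}$. By (12) and (15),

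$$S_i\le5C_0\,\varepsilon_j^{1-\eta}(M^j+\lambda_i)^\eta.$$

Since $e_i>\varepsilon_j/2$, it follows that $N_i\le C_1(M^j+\lambda_i)$. By (14), this is at most $C_1(1+\sqrt2\varepsilon_0)\sqrt T\le T$ for $T\ge T_0$. Also $e_i>2^{-j-1}\ge T^{-1/2}$. Thus (13) applies and gives

$$\Gamma_i\ge\frac{\varepsilon_j^2}{C_2(M^j+\lambda_i)}. \tag{16}$$

*Length of the stage.* Let $\lambda$ be the sum of $\ell_i$ over stage $j$. By (11), $e_i^2-e_{i+1}^2\ge\Gamma_i\ell_i/2$. Summing over the stage,

$$\varepsilon_j^2\ge\frac{\varepsilon_j^2}{2C_2}\sum_i\frac{\ell_i}{M^j+\lambda_i}\ge\frac{\varepsilon_j^2}{2C_2}\int_0^\lambda\frac{dx}{M^j+x}=\frac{\varepsilon_j^2}{2C_2}\log\frac{M^j+\lambda}{M^j}.$$

Hence $M^j+\lambda\le M^{j+1}$. If $i_{j+1}$ exists, this gives the first bound in (15) for $j+1$. The second follows from (12) and $M^\eta\ge4$:

$$S_{i_{j+1}}\le\varepsilon_j^{1-\eta}\big(4C_0M^{j\eta}+C_0M^{(j+1)\eta}\big)\le2C_0\,\varepsilon_j^{1-\eta}M^{(j+1)\eta}\le4C_0\,\varepsilon_{j+1}^{1-\eta}M^{(j+1)\eta}.$$

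The same computation covers an empty stage, for which $\lambda=0$.

*Duration of the stage.* Now (16) gives $\Gamma_i\ge\varepsilon_j^2/(C_2M^{j+1})$ throughout the stage. Summing (11) again,

$$\tau_j\le\frac{2C_2^2M^{2j+2}}{\varepsilon_j^2}\le\frac{C_2^2}2(2M)^{2j+2},\qquad\text{so that}\qquad\tau_0+\dots+\tau_j\le C_2^2(2M)^{2j+2}.$$

*Conclusion.* Let $t=\gamma i\le T$. If $t\le C_2^2(2M)^2$, use $e_i\le\varepsilon_0$. Otherwise, let $j$ be the largest integer with $C_2^2(2M)^{2j+2}<t$. Then $(2M)^{j+1}\le\sqrt T$, so the estimates above apply to stages $0,\dots,j$. If $e_i>\varepsilon_{j+1}$, all earlier indices would lie in these stages, giving $t\le\tau_0+\dots+\tau_j<t$. Therefore

$$e_i\le\varepsilon_02^{-j-1}\le Ct^{-\kappa},\qquad\kappa=\frac{\log2}{2\log(2M)}.\qquad∎$$

### 5.2 Proof of Lemma 4.1: Tangent Space

Let $\psi(a,w)$ be the function $x\mapsto a\sigma(w\cdot(x,1))$. Since $k\ge5$, the map $\psi:\mathbb R^{d+2}\to C^3(\overline\Omega)$ has a locally Lipschitz derivative. It is positively homogeneous of degree $k+1$, so on a ball of radius $\lesssim R$ this Lipschitz constant is $\lesssim R^{k-1}$. Cauchy–Schwarz over the neurons gives

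$$\|Du_{\theta_0}\|\lesssim1,\qquad\|Du_\theta-Du_{\theta'}\|\lesssim m^{-1/2}R^{k-1}|\theta-\theta'|.$$

By (5), $m^{-1/2}R^k\lesssim(T/\mu)^{k/2}\le1/\mu$. This proves item 1.

Next, let $\Phi(w)=D\psi(1,w):\mathbb R^{d+2}\to H^3(\Omega)$, and define $Qp=\mathbb E_w[\Phi(w)p(w)]$ for $p\in L^2(\mathbb S^d;\mathbb R^{d+2})$. With the operators $Q_j$ of Lemma 6.2,

$$Qp=Q_kp_0+k\sum_{l=1}^dx_l\,Q_{k-1}p_l+k\,Q_{k-1}p_{d+1}.$$

By that lemma, $Q$ maps boundedly onto $H^\beta(\Omega)$. By the open mapping theorem, the image $U$ of the closed unit ball under $Q$ satisfies

$$\{\|v\|_\beta\le c\}\subset U\subset\{\|v\|_\beta\le C\}. \tag{17}$$

Take adjoints with respect to $H^3$. Paired neurons contribute equally to $Du_{\theta_0}Du_{\theta_0}^*$. This operator is therefore an average of $m/2$ independent copies of $\Phi(w)\Phi(w)^*$, which have mean $QQ^*$ and bounded Hilbert–Schmidt norm. By Hoeffding's inequality (20),

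$$\|Du_{\theta_0}Du_{\theta_0}^*-QQ^*\|\le\mu^{-2}$$

with probability at least $1-2\exp(-cm/\mu^4)\ge1-2\exp(-cm^{1/5})$. On this event,

$$\big|\,|Du_{\theta_0}^*\phi|-\|Q^*\phi\|\,\big|\le\|\phi\|_3/\mu\qquad\text{for all }\phi\in H^3.$$

The two terms on the left are the support functions of the closed convex sets $\{Du_{\theta_0}\xi:|\xi|\le1\}$ and $U$. These sets thus have Hausdorff distance at most $1/\mu$ in $H^3$.

By item 1, $\|Du_\theta-Du_{\theta_0}\|\lesssim1/\mu$ on $B$, and consequently

$$\|u_\theta-u_{\theta'}-Du_{\theta_0}(\theta-\theta')\|_3\lesssim|\theta-\theta'|/\mu.$$

Items 2 and 3 now follow from the first and second inclusion in (17), respectively. ∎

### 5.3 Proof of Lemma 4.3: Dissipation

Put $\nu=T^{-2}$. By Lemma 4.1(1), $\|u_\theta\|_{C^3}\lesssim R$ on $B$. Hence the loss at a single pair of collocation points has a gradient of size $\lesssim\mu R$, with Lipschitz constant $\lesssim(\mu+\Lambda)R$ on $B$. The same bounds hold for $\nabla\mathcal L$ and $\nabla\hat{\mathcal L}_i$.

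Choose a net of $B$ with mesh $c\nu/((\mu+\Lambda)R)$. The logarithm of its cardinality is $\lesssim m\log(1/\gamma)$. For a fixed net point and batch, (20) bounds the probability of a gradient error larger than $\nu/2$ by

$$2\exp\big(-cn\nu^2/(\mu R)^2\big)\le2\exp(-cn/\mu^3).$$

There are at most $T/\gamma\le\gamma^{-2}$ batches. By (5) and a union bound, $|\nabla\hat{\mathcal L}_i-\nabla\mathcal L|\le\nu$ on all of $B$ and for all $i$, with probability at least $1-e^{-m}$.

We continue by induction. If (11) holds for all steps before $i$, then $|\theta_i-\theta_0|\le R-1$ by (14). Since $\ell_i\lesssim\gamma\mu R\lesssim T^{-1/2}$, also $\theta_{i+1}\in B$. The Lipschitz constant of $\nabla\mathcal L$ on $B$ is at most $1/\gamma$. With $G=\nabla\hat{\mathcal L}_i(\theta_i)$, we obtain

$$2\mathcal L(\theta_{i+1})\le2\mathcal L(\theta_i)-2\gamma\,\nabla\mathcal L(\theta_i)\cdot G+\gamma|G|^2\le2\mathcal L(\theta_i)-\gamma\Gamma_i^2+\gamma\nu^2.$$

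By (10), it follows that

$$e_i^2-e_{i+1}^2\ge\gamma(\Gamma_i^2+\nu^2)\ge\frac\gamma2(\Gamma_i+\nu)^2.$$

Since $\ell_i\le\gamma(\Gamma_i+\nu)$, this proves (11). ∎

### 5.4 Proof of Lemma 4.4: Smoothness of the Iterates

Apply Lemma 4.1(3) to $\theta_i$ and $\theta_0$. Since $u_0=0$, we obtain $g$ with $\|g\|_\beta\lesssim|\theta_i-\theta_0|$ and $\|u_i-g\|_3\lesssim R/\mu$. We have $\mu\|u_i\|_\partial^2\le e_i^2\le\varepsilon_0^2$ and $\beta\ge7/2$, so

$$\|g\|_\partial\lesssim\mu^{-1/2}+R/\mu\lesssim T^{-5/2},\qquad\|g\|_{H^3(\partial\Omega)}\lesssim T^{1/2}.$$

Interpolation gives $\|g\|_{H^{3/2}(\partial\Omega)}\lesssim1/T$, and the same bound follows for $u_i$. The harmonic extension $\zeta_i$ of $g|_{\partial\Omega}$ has the three stated properties by (S2) in Section 6.1.

Now let $l\le i$. By (9), the trace bound and $1/T\le e_i\le e_l$, we have $\|u_i-u_l\|_2\lesssim e_l$. Apply Lemma 4.1(3) to $\theta_i$ and $\theta_l$. The resulting function $g'$ satisfies $\|g'\|_2\lesssim e_l+R/\mu\lesssim e_l$. Since $2+\alpha=2(1-\eta)+\beta\eta$,

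$$\|u_i-u_l\|_{2+\alpha}\lesssim\|g'\|_2^{1-\eta}\|g'\|_\beta^\eta+R/\mu\lesssim e_l^{1-\eta}|\theta_i-\theta_l|^\eta+e_l.$$

As $e_l\lesssim e_l^{1-\eta}$, this proves (12). ∎

### 5.5 Proof of Lemmas 4.5 and 4.6: Coercivity

*Proof of Lemma 4.5.* We extend all data to $\mathbb R^d$: the function $r$ by zero, the field $\bar A$ as a bounded uniformly continuous function, and $A-\bar A$ by a fixed element of $\mathcal A$. Let $\varphi_\delta=\delta^{-d}\varphi(\cdot/\delta)$, where $\varphi$ is a smooth even probability density supported in the unit ball.

*Interior.* By convexity of $\mathcal A$, the field

$$A^\delta:=\bar A+\varphi_\delta*(A-\bar A)$$

is admissible. Let $w\in H^2\cap H_0^1$ solve $P_{A^\delta}w=r$. Extend it to $\mathbb R^d$ with $\|w\|_{H^2(\mathbb R^d)}\lesssim\|r\|_0$, and put $\tilde v=\varphi_\delta*w$. Since $\varphi$ is even and $\int rA^\delta\cdot\mathcal Jw=\|r\|_0^2$,

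$$\langle P_A\tilde v,r\rangle=\int_{\mathbb R^d}\big(\varphi_\delta*(rA)\big)\cdot\mathcal Jw=\|r\|_0^2+\int_{\mathbb R^d}\big(\varphi_\delta*(rA)-rA^\delta\big)\cdot\mathcal Jw.$$

At a point $x$, the commutator $\varphi_\delta*(rA)-rA^\delta$ equals

$$\int\varphi_\delta(y)\,[r(x-y)-r(x)]\,A(x-y)\,dy+r(x)\,(\varphi_\delta*\bar A-\bar A)(x).$$

The first term has $L^2(\mathbb R^d)$ norm $\lesssim\delta^\alpha\|r\|_\alpha$, by (S4) and boundedness of $A$. In the second, $\varphi_\delta*\bar A-\bar A\to0$ uniformly as $\delta\to0$. For sufficiently small $\delta_0$ we conclude that

$$\langle P_A\tilde v,r\rangle\ge\tfrac34\|r\|_0^2-C\delta^\alpha\|r\|_0\|r\|_\alpha. \tag{18}$$

*Boundary.* It remains to remove the trace of $\tilde v$. The first moments of $\varphi$ vanish, so

$$\|\tilde v-w\|_j\lesssim\delta^{2-j}\|r\|_0\quad(j=0,1,2),\qquad\|\tilde v\|_j\lesssim\delta^{2-j}\|r\|_0\quad(j\ge2).$$

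For $j=0,1$, apply the trace inequality (S3) to $\tilde v-w$, which has the same trace as $\tilde v$. For $j\ge2$, apply it to $\tilde v$. In both cases,

$$\|\tilde v\|_{H^j(\partial\Omega)}\lesssim\delta^{3/2-j}\|r\|_0.$$

Let $\chi$ be a smooth function with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Let $\pi$ be the nearest point projection onto $\partial\Omega$, which is smooth within distance $\delta_0$ of the boundary if $\delta_0$ is small. Define

$$b(x)=\chi\big(\operatorname{dist}(x,\partial\Omega)/\delta\big)\,\tilde v(\pi(x)).$$

In normal coordinates this is a tensor product. For integers $0\le j\le\lceil\beta\rceil$ we therefore have

$$\|b\|_j\lesssim\sum_{l=0}^j\delta^{1/2-(j-l)}\|\tilde v\|_{H^l(\partial\Omega)}\lesssim\delta^{2-j}\|r\|_0.$$

The function $v=\tilde v-b$ vanishes on $\partial\Omega$, and $\|v\|_\beta\lesssim\delta^{-s}\|r\|_0$ by interpolation. Finally, $b$ is supported within distance $\delta$ of the boundary, so (S4) yields

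$$|\langle P_Ab,r\rangle|\lesssim\|b\|_2\,\delta^\alpha\|r\|_\alpha\lesssim\delta^\alpha\|r\|_0\|r\|_\alpha.$$

Together with (18), this proves the lemma. ∎

*Proof of Lemma 4.6.* Let $e_i\ge T^{-1/2}$ and $N_i\le T$. Put $r=F[u_i]$ and $A=\nabla_zF(\cdot,\mathcal Ju_i)$. For every direction $\xi$,

$$\nabla\mathcal L(\theta_i)\cdot\xi=\langle P_ADu_{\theta_i}\xi,r\rangle+\mu\langle Du_{\theta_i}\xi,u_i\rangle_\partial. \tag{19}$$

We have $\|r\|_0\le e_i$ and, by Lemma 6.1, $\|r\|_\alpha\lesssim S_i$. Apply Lemma 4.5 with $\delta^\alpha=ce_i/S_i$. For a small constant $c$ we have $\delta\le\delta_0$, and we obtain $v\in H^\beta\cap H_0^1$ with

$$\langle P_Av,r\rangle\ge\tfrac34\|r\|_0^2-\tfrac18e_i^2,\qquad\|v\|_\beta\lesssim e_i(S_i/e_i)^{1/\eta}\le N_i.$$

Take $\zeta_i$ from Lemma 4.4 and apply Lemma 4.1(2) to $v+\zeta_i$. This gives $\xi$ with $|\xi|\lesssim N_i$ and $\|Du_{\theta_i}\xi-v-\zeta_i\|_3\lesssim T/\mu$. Consequently,

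$$\|Du_{\theta_i}\xi-v\|_2\lesssim1/T,\qquad\sqrt\mu\,\|Du_{\theta_i}\xi-u_i\|_\partial\lesssim T/\sqrt\mu\le1/T.$$

Insert these bounds into (19). Using $\sqrt\mu\|u_i\|_\partial\le e_i$ and $\|r\|_0^2+\mu\|u_i\|_\partial^2\ge e_i^2-2T^{-2}$, we find

$$\nabla\mathcal L(\theta_i)\cdot\xi\ge\tfrac34\|r\|_0^2+\mu\|u_i\|_\partial^2-\tfrac18e_i^2-\frac{Ce_i}T\ge\tfrac58e_i^2-\frac{Ce_i}T\ge\tfrac12e_i^2.$$

Division by $|\xi|\lesssim N_i$ gives (13). ∎

### 5.6 Proof of Theorem 2.1 and Corollary 2.2: Main Result

*Proof of Theorem 2.1.* The good event has the stated probability. On it, Lemmas 4.3, 4.4 and 4.6 verify the assumptions of Lemma 4.2, with constants independent of $\Lambda$. Thus

$$\|F[u_i]\|_0\le\sqrt{2\mathcal L(\theta_i)}\le e_i\lesssim(1+\gamma i)^{-\kappa},\qquad\|u_i\|_{H^{3/2}(\partial\Omega)}\lesssim1/T.$$

For a sequence $T\to\infty$, choose parameters (5) and one run in each good event. By (9), the final iterates form a Cauchy sequence in $H^2$. Since $u\mapsto F[u]$ is Lipschitz from $H^2$ to $L^2$, their limit $u^*$ solves (1). Uniqueness also follows from (9), as does the bound $\|u_i-u^*\|_2\lesssim e_i$. This proves (6). ∎

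*Proof of Corollary 2.2.* Let $F_\epsilon$ be the smoothed operator. Its $z$-gradient is a convex combination of the $A_{pq}(x)$, and so lies in the convex set (8). Log-sum-exp is $1$-Lipschitz in the maximum norm, so (F1) holds uniformly for $\epsilon\le1$. Moreover, $|F_\epsilon-F|\lesssim\epsilon$ and $\Lambda\lesssim1/\epsilon$.

By (9), the solutions $u^*_\epsilon$ of the smoothed equations satisfy $\|u_\epsilon^*-u_{\epsilon'}^*\|_2\lesssim\epsilon+\epsilon'$. Their limit solves the unsmoothed equation. Any solution $u^*$ of that equation has $\|F_\epsilon[u^*]\|_0\lesssim\epsilon$, hence $\|u^*-u_\epsilon^*\|_2\lesssim\epsilon$, and is therefore unique. Apply Theorem 2.1 to $F_\epsilon$ with $T\sim\epsilon^{-1/\kappa}$ and equality in (5), up to rounding. ∎

### 5.7 Proof of Theorem 2.3: Sharp Rate

We work on the good event and write $E_l^2=2\mathcal L(\theta_l)$.

*Item 1.* Let $h=u_l-u^*$ and $A=\nabla_zF(\cdot,\mathcal Ju_l)$. In $P_Ah-F[u_l]$ the second order terms cancel. Since $\nabla_zF$ is bounded and Lipschitz, we have pointwise, with $h'=(h,\nabla h)$,

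$$|P_Ah-F[u_l]|\lesssim\min\{|h'|,|h'|^2\}\le|h'|^{1+2/d}.$$

The embedding $H^1\subset L^{2+4/d}$ and (9) give

$$\|P_Ah-F[u_l]\|_0\lesssim\|h\|_2^{1+2/d}\lesssim(E_l+1/T)^{1+2/d}.$$

By Theorem 2.1, there is a constant $t_0$ such that for $\gamma l\ge t_0$ the cone condition

$$\|P_Ah-F[u_l]\|_0\le\tfrac14(E_l+1/T)$$

holds. It suffices to prove (7) for $t=\gamma i\ge2t_0+2$.

Put $\epsilon=t^{-\rho/(2s)}$, so that $t^{-1/2}\le\epsilon\le1$. Extend $\Delta u^*$ to $H^\rho(\mathbb R^d)$, remove its frequencies above $t^{1/(2s)}$, and solve the Poisson equation with this right hand side and zero boundary values. By (S2), the solution $\bar u\in H^\beta\cap H^1_0$ satisfies

$$\|\bar u-u^*\|_2\lesssim\epsilon,\qquad\|\bar u\|_\beta\lesssim\epsilon\sqrt t.$$

Let $\xi$ correspond to $\bar u$ by Lemma 4.1(2), and set $\bar\theta=\theta_0+\xi$. Items 1 and 2 of that lemma give

$$\|Du_{\theta_l}(\theta_l-\bar\theta)-(u_l-\bar u)\|_3\lesssim R/\mu.$$

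By (19) and the cone condition, for $t_0\le\gamma l<t$,

$$\nabla\mathcal L(\theta_l)\cdot(\theta_l-\bar\theta)\ge E_l^2-E_l\big(\tfrac14E_l+C\epsilon\big)\ge\tfrac12E_l^2-C\epsilon^2.$$

With the gradient error from Lemma 4.3, this implies

$$|\theta_{l+1}-\bar\theta|^2\le|\theta_l-\bar\theta|^2-\gamma E_l^2+C\gamma\epsilon^2+2\gamma T^{-2}|\theta_l-\bar\theta|+\ell_l^2.$$

We sum over $t_0\le\gamma l<t$. By (14), $|\theta_l-\bar\theta|\lesssim\epsilon\sqrt t$ at the first such index, and $|\theta_l-\bar\theta|\lesssim\sqrt T$ throughout. By (11), $\sum_l\ell_l^2\lesssim1$. Hence

$$\sum_{t_0\le\gamma l<t}\gamma E_l^2\lesssim\epsilon^2t+1\lesssim\epsilon^2t.$$

Each summand satisfies $E_l^2\ge e_i^2-2T^{-2}$, and the step sizes in the sum add up to at least $t/2$. Thus $e_i\lesssim\epsilon$, which gives (7).

*Item 2.* Put $\kappa'=\rho/(2s)<1/2$. For every large $T$, there is a run in the good event that satisfies (7), and hence $e_l\lesssim(1+\gamma l)^{-\kappa'}$. Summing (14) over dyadic time intervals gives $|\theta_I-\theta_0|\lesssim T^{1/2-\kappa'}$. By Lemma 4.1(3), there is $g\in H^\beta$ with

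$$\|u^*-g\|_2+T^{-1/2}\|g\|_\beta\lesssim T^{-\kappa'}.$$

This bounds the $K$-functional of $u^*$ at every small argument $T^{-1/2}$. Therefore $u^*$ lies in the real interpolation space $(H^2,H^\beta)_{\rho/s,\infty}$, which embeds into $H^{2+\rho'}$ for all $\rho'<\rho$. ∎

## 6 Technical Supplements

### 6.1 Sobolev Spaces and Concentration

We use the following standard facts for bounded smooth domains [11, 16].

- **(S1)** There are bounded extension operators $H^a(\Omega)\to H^a(\mathbb R^d)$ for $a\ge0$. For $a,b\ge0$ and $0\le\vartheta\le1$, we have $\|f\|_{(1-\vartheta)a+\vartheta b}\lesssim\|f\|_a^{1-\vartheta}\|f\|_b^\vartheta$, and likewise on $\partial\Omega$.
- **(S2)** For $a\ge2$, the map $f\mapsto(\Delta f,f|_{\partial\Omega})$ is an isomorphism from $H^a(\Omega)$ to $H^{a-2}(\Omega)\times H^{a-1/2}(\partial\Omega)$.
- **(S3)** For integers $j\ge0$, we have $\|f\|_{H^j(\partial\Omega)}^2\lesssim\|f\|_j\|f\|_{j+1}$.
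- **(S4)** For $0<\alpha<1/2$, extension by zero is bounded from $H^\alpha(\Omega)$ to $H^\alpha(\mathbb R^d)$, and Hardy's inequality $\|f/\operatorname{dist}(\cdot,\partial\Omega)^\alpha\|_0\lesssim\|f\|_\alpha$ holds. In particular,
$$\|f(\cdot-y)-f\|_{L^2(\mathbb R^d)}\lesssim|y|^\alpha\|f\|_\alpha,\qquad\|f\|_{L^2(\{\operatorname{dist}(\cdot,\partial\Omega)\le\delta\})}\lesssim\delta^\alpha\|f\|_\alpha.$$

**Lemma 6.1.** *We have $\|F[u]\|_\alpha\lesssim1+\|u\|_{2+\alpha}$.*

*Proof.* By (F1) and boundedness of $\nabla_zF$, we have $|F[u]|\lesssim1+|\mathcal Ju|$ and

$$|F[u](x)-F[u](y)|\lesssim|\mathcal Ju(x)-\mathcal Ju(y)|+|x-y|^{\alpha'}(1+|\mathcal Ju(y)|).$$

Square this inequality and integrate against the Slobodeckij weight $|x-y|^{-d-2\alpha}$. The second term is integrable because $\alpha<\alpha'$. ∎

We also use Hoeffding's inequality in Hilbert spaces [21, Theorem 3.5]. If $X_1,\dots,X_n$ are independent and centered with $\|X_j\|\le b$, then

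$$\Pr\Big[\Big\|\frac1n\sum_{j=1}^nX_j\Big\|\ge t\Big]\le2\exp\Big(-\frac{nt^2}{2b^2}\Big). \tag{20}$$

### 6.2 Powers of the ReLU

The following representation is due to Liu, Mao and Xu [17]. We include the short argument.

**Lemma 6.2.** *For integers $j\ge1$, the operator $Q_jf(x)=\mathbb E_w\big[f(w)\max\{w\cdot(x,1),0\}^j\big]$ maps $L^2(\mathbb S^d)$ boundedly onto $H^{j+(d+1)/2}(\Omega)$.*

*Proof.* On $\mathbb S^d$, convolution with $\max\{w\cdot y,0\}^j$ multiplies spherical harmonics of degree $l$ by

$$\frac{c_{d,j}}{\Gamma\big(\frac{j-l+2}2\big)\,\Gamma\big(\frac{j+l+d+1}2\big)},\qquad c_{d,j}>0,$$

where $\Gamma$ is the Gamma function. This is the Funk–Hecke formula; compare [1, Appendix D]. If $l-j$ is odd, the multiplier has modulus $\sim(1+l)^{-j-(d+1)/2}$. If $l-j$ is even and positive, it vanishes. The convolution thus maps $L^2$ boundedly into $H^{j+(d+1)/2}(\mathbb S^d)$, and its range contains all functions of parity $(-1)^{j+1}$ in that space.

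By homogeneity, $Q_jf(x)$ is this convolution evaluated at $y=(x,1)/|(x,1)|$, times the smooth positive factor $|(x,1)|^j$. The map $x\mapsto y$ is a diffeomorphism from $\mathbb R^d$ to the open upper hemisphere. Every Sobolev function on the image of $\Omega$ extends with compact support in that hemisphere, and then to the whole sphere with either parity. ∎

### 6.3 Linear Elliptic Equations

We need three results from [10]. They apply to uniformly elliptic operators $P_A$ with $A_2$ continuous on $\overline\Omega$, bounded lower order coefficients and $A_0\le0$.

- **(E1)** The map $P_A:W^{2,p}\cap W_0^{1,p}\to L^p$ is bijective for $1<p<\infty$ (Theorem 9.15).
- **(E2)** We have $\|P_A^{-1}f\|_{L^\infty}\le C\|f\|_{L^d}$, where $C$ depends only on $\Omega$, the ellipticity and the coefficient bounds (Theorem 9.1).
- **(E3)** We have $\|v\|_2\le C\|(P_A-\lambda)v\|_0$ for $v\in H^2\cap H_0^1$ and $\lambda\ge\lambda_0$. Here $C$ and $\lambda_0$ depend in addition on the modulus of continuity of $A_2$ (Theorem 9.14).

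Cordes operators with lower order terms were studied in [3]. We give a proof below because we need a constant that is uniform over the class.

*Proof of Proposition 3.1.* In case 1, take $\bar A=0$ and let $\mathcal A$ be the set (8). In case 2, take $\bar A=(0,0,\bar A_2)$ and

$$\mathcal A=\{(A_0,A_1,0):-K\le A_0\le0,\ |A_1|\le K\}.$$

Both sets are compact and convex. Let $A$ be admissible.

*Shifted estimate.* We first find a positive function $q\sim1$ with

$$\|v\|_2\lesssim\|(P_A-q)v\|_0,\qquad v\in H^2\cap H_0^1. \tag{21}$$

In case 2 this is (E3). In case 1 we use the classical Cordes weight $\omega=\operatorname{tr}A_2/|A_2|^2\sim1$, as in [27]. It satisfies

$$|\omega A_2-\mathrm{Id}|^2=d-\frac{(\operatorname{tr}A_2)^2}{|A_2|^2}\le1-\frac1K.$$

On convex domains, the Miranda–Talenti inequality $\|\nabla^2v\|_0\le\|\Delta v\|_0$ holds for $v\in H^2\cap H_0^1$ [11]. Hence, for $\lambda\ge1$,

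$$\|(\Delta-\lambda)v\|_0^2\ge\|\nabla^2v\|_0^2+2\lambda\|\nabla v\|_0^2+\lambda^2\|v\|_0^2,$$

and therefore

$$\|(\omega P_A-\Delta)v\|_0\le\big(\sqrt{1-1/K}+C\lambda^{-1/2}\big)\|(\Delta-\lambda)v\|_0.$$

For a large constant $\lambda$, the factor on the right is less than one. Then (21) holds with $q=\lambda/\omega$.

*Removing the shift.* Suppose that $A_2$ is continuous on $\overline\Omega$, which is always true in case 2. By (E1), both $P_A^{-1}$ and $G=(q-P_A)^{-1}$ exist. By (21) and (E2), the operator $G$ is bounded from $L^2$ to $L^{2+4/d}$ and from $L^d$ to $L^\infty$, uniformly in $A$.

By the Riesz–Thorin theorem, for $2\le p\le d$ it maps $L^p$ to some $L^{\tilde p}$ with $1/p-1/\tilde p\ge1/(d+2)$. Thus $(qG)^d:L^2\to L^d$ is uniformly bounded. Iterating the identity $P_A^{-1}=-G+P_A^{-1}qG$ gives

$$P_A^{-1}=-\sum_{j=0}^{d-1}G(qG)^j+P_A^{-1}(qG)^d.$$

By (E2), the right hand side is uniformly bounded on $L^2$. Together with (21), we obtain

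$$\|v\|_2\lesssim\|P_Av\|_0+\|v\|_0\lesssim\|P_Av\|_0.$$

*Measurable coefficients.* In case 1, extend $A$ by a fixed element of $\mathcal A$ and mollify it. The resulting fields $A^\delta$ are smooth and admissible, and converge to $A$ boundedly almost everywhere. The estimate $\|v\|_2\lesssim\|P_{A^\delta}v\|_0$ passes to the limit by dominated convergence.

For $f\in L^2$, the solutions $v_\delta=P_{A^\delta}^{-1}f$ are bounded in $H^2\cap H^1_0$, so a subsequence converges weakly to some $v$. Since $A^\delta\phi\to A\phi$ in $L^2$ for every $\phi\in L^2$, the limit satisfies $P_Av=f$. Hence $P_A$ is bijective. ∎
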